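# Exact transmission eigenvalue correlations of disordered wires beyond the unitary case: all orders for even β, and the density for β = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Dorokhov–Mello–Pereyra–Kumar equation for a wire with $N$ channels and ballistic initial condition. Frahm and Pichard calculated its correlation functions for $\beta=2$ and left the other symmetry classes open. We calculate all $m$-point correlation functions for every even $\beta\ge4$, including the symplectic class, for any $N$ and any length. The result is a finite sum of $m$-fold spectral integrals in which $N$ enters only through Gamma functions. It involves a differential operator, independent of $N$ and of the length, which we construct in finitely many steps. For both $\beta=4$ and $\beta=1$ we obtain the eigenvalue density explicitly in terms of Legendre functions. All these expressions converge in the thick-wire limit. Correlations of order $m\ge2$ for $\beta=1$ are not obtained.

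## I. Introduction

Coherent transport through a quasi one-dimensional disordered wire is governed by its $N$ transmission eigenvalues $T_j$. As the length increases they perform a Brownian motion, described by the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [1]. The symmetry index is $\beta=1$ (orthogonal), $2$ (unitary) or $4$ (symplectic).

The unitary case is a free-fermion problem. Beenakker and Rejaei [2] found the joint distribution. Frahm and Pichard [3] deduced all correlation functions, as determinants built from Legendre functions. Rejaei [4] recovered the density from the non linear $\sigma$-model. Recently Wang and Wolfs [5] proved the local limit laws and universal conductance fluctuations, again for $\beta=2$.

For $\beta\ne2$ the fermions interact, and Ref. [3] closes with this obstacle. Caselle [6] wrote the joint distribution as an $N$-fold integral over spherical functions of $N$ variables, which leaves $N-m$ further integrations for the $m$-point function. Zirnbauer, Mirlin and Müller-Groeling [7] calculated two conductance moments of the $\sigma$-model. Brouwer and Frahm [8] corrected the symplectic result and showed that the two theories have the same correlation functions, without computing them. To our knowledge, even the density has not been evaluated for $\beta=1$ or $4$ at general $N$ and length.

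We obtain three results. Each holds for the ballistic initial condition, every $N$ and every positive length, and each has a thick-wire limit.

* Theorem 1 gives all $m$-point functions for every even $\beta\ge4$.
* Theorem 2 gives the symplectic density in terms of Legendre functions.
* Theorem 3 does the same for the orthogonal density.

Several tools are borrowed. The generating function is that of Refs. [4,8], and its evolution operator is a deformed Calogero–Moser operator of Sergeev and Veselov [9]. We decouple this operator by adapting the shift-operator method of Chalykh and of Berest and Chalykh [10]. The resulting spectrum, with $m$ particles and $\beta m/2$ holes, parallels Ha's analysis of the Calogero–Sutherland model [11].

Section II defines the ensemble and the decoupling operator, which is constructed in the Appendix. Section III treats even $\beta$, and Section IV the two densities. Each theorem is stated at the end of the calculation which proves it.

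## II. The Brownian motion ensemble and its dual operator

### A. Parametrization and Fokker–Planck equation

Put $x_j=2/T_j-1$, $\theta=\beta/2$, $\sigma(x)=x^2-1$ and $\Delta=\prod_{i<j}(x_i-x_j)$. The DMPK equation describes the diffusion with generator

$$\mathcal D_N=\sum_{j=1}^N|\Delta|^{-\beta}\,\partial_j\,\sigma(x_j)|\Delta|^{\beta}\,\partial_j ,\tag{2.1}$$

started from $x_1=\dots=x_N=1$. For length $L$ and mean free path $\ell$, the time is $t=2L/((\beta N+2-\beta)\ell)>0$. The $m$-point function $R_m$ is $N!/(N-m)!$ times the marginal density of $m$ of the unordered $x_j$.

In products, a factor containing $\pm$ is multiplied over all choices of the signs. For a vector, $s^2=\sum s_j^2$. We write $f_s=P_{s-1/2}$ for the Legendre function and set

$$c(s)=\frac{2^{s-1/2}\Gamma(s)}{\sqrt\pi\,\Gamma(s+\frac12)},\qquad \varpi_N(s)=\prod_{i<j}(s_i\pm s_j)_\theta,\qquad c_N(s)=\frac{\prod_jc(s_j)}{\varpi_N(s)},$$

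where $(a)_\theta=\Gamma(a+\theta)/\Gamma(a)$. Let $\rho_j=\frac12+\theta(N-j)$.

We use the following results of Heckman–Opdam theory [12,13]. For generic $s$, the operator $\mathcal D_N$ has a unique eigenfunction $\varphi_s=\prod x_j^{s_j-\rho_j}(1+\dots)$ which is a series in $x_2/x_1,\dots,1/x_N$. This Harish-Chandra series has eigenvalue $s^2-\rho^2$. The sum over signed permutations

$$F_s=\sum_gc_N(gs)\,\varphi_{gs}$$

is entire in $s$, analytic on $[1,\infty)^N$, and equal to $c_N(\rho)$ at $(1,\dots,1)$. For imaginary $s$ its derivatives are polynomially bounded in $s$ on compact sets. The joint distribution [6,13] is

$$R_N=c_N(\rho)|\Delta|^\beta\int_{i\mathbb R^N}d\mu_N(s)\,e^{t(s^2-\rho^2)}F_s,\qquad d\mu_N=\frac{ds}{(4\pi i)^NN!\,c_N(s)c_N(-s)},\tag{2.2}$$

and all its moments are finite.

### B. Generating function

Take $n$ variables $w_a$ and $r=\theta n$ variables $z_b$, and define

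$$\Phi(x;w,z)=\prod_{j=1}^N\frac{\prod_b(x_j-z_b)}{\prod_a(x_j-w_a)^\theta}.$$

Then

$$\mathcal D_N\Phi=\mathcal L\Phi,\qquad \mathcal L=B_n^{\theta}(w)-\theta B_r^{1/\theta}(z)-2\sum_{a,b}\frac{\sigma(w_a)\partial_{w_a}+\theta\sigma(z_b)\partial_{z_b}}{w_a-z_b},\tag{2.3}$$

with

$$B_n^\theta(w)=\sum_a\Big[\sigma(w_a)\partial_a^2+2\theta w_a\partial_a+2\theta\sum_{a'\neq a}\frac{\sigma(w_a)}{w_a-w_{a'}}\partial_a\Big].$$

To check this, let $\zeta_\alpha$ run over the $z_b$ and $w_a$, with exponents $e_\alpha=1$ and $-\theta$ respectively. Put $G_\alpha=\sum_j(x_j-\zeta_\alpha)^{-1}$. Partial fractions and $\sum e_\alpha=0$ show that both sides of (2.3), divided by $\Phi$, equal

$$\sum_\alpha\Big[\theta\sigma(\zeta_\alpha)(\partial_\alpha G_\alpha-e_\alpha G_\alpha^2)+2e_\alpha^2\zeta_\alpha G_\alpha+\sum_{\alpha'\ne\alpha}\frac{2e_\alpha e_{\alpha'}\sigma(\zeta_\alpha)G_\alpha}{\zeta_\alpha-\zeta_{\alpha'}}\Big].$$

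We call a function $Y$ *quasi-invariant* if

$$(\partial_{w_a}+\theta\partial_{z_b})Y=0\quad\text{on } w_a=z_b,\quad\text{for all } a,b.\tag{2.4}$$

The function $\Phi$ has this property. The Appendix shows that $\mathcal L$ preserves it.

### C. Decoupling operator

Write $w_a=\cosh u_a$ and $z_b=\cosh v_b$. Let $W$ be the product of the groups of signed permutations of the $u_a$ and of the $v_b$. The two operators $B$ are Heckman–Opdam operators, with Weyl vector

$$\varrho=\big(\theta(n-a+1)-\tfrac12\,;\ (r-b+1)/\theta-\tfrac12\big).$$

Denote their spectral parameters by $s=(k;l)$ and their Cherednik operators by $\xi$. We choose the positive roots so that $\xi\to\partial+\varrho$ deep in the chamber $u_1>\dots>u_n>0$, $v_1>\dots>v_r>0$. Up to a constant, the first two terms of $\mathcal L$ form the operator

$$\mathcal L_0=E(\xi),\qquad E(k;l)=k^2-\theta l^2+n(\theta^2-1)/12 .$$

Consider finite sums $X=\sum_{\nu\in\mathbb Z^{n+r}}e^{\nu\cdot(u,v)}X_\nu(\xi)$, with polynomial $X_\nu$, acting on $W$-invariant functions. We recall three standard facts [12].

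* $X$ is a differential operator. Its principal symbol is the part of highest degree in $s$ of $\sum e^{\nu\cdot(u,v)}X_\nu(s)$.
* Such sums are stable under left multiplication by $\xi$ and by $W$.
* $W$ permutes the exponents $\nu$ and acts on the $X_\nu$ through the graded Hecke algebra. This action commutes with multiplication by invariant polynomials. A simple reflection fixes the same polynomials as in the ordinary action.

We call $X$ *admissible* if it is $W$-invariant and its values are quasi-invariant.

A *region* $\tau$ is a part of the above chamber, far from its walls, in which each $v_b-u_a$ is large in modulus and has a fixed sign $\tau_{ab}$. The region with all $\tau_{ab}=1$ is $\tau_0$. Put $\Omega=\prod_{a,b}(z_b-w_a)$ and $\gamma=(\theta-1)/2$. Let $\Omega_\tau$ be the leading term of $\Omega$ in $\tau$.

**Proposition.** *Let $\theta\ge2$ be an integer. There is a unique admissible operator $\mathcal S$ with $\mathcal L\mathcal S=\mathcal S\mathcal L_0$ whose leading term in each region is $\Omega_\tau d_\tau(\xi)$, where*

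$$d_\tau=\prod_{a,b}(\theta l_b+k_a-\tau_{ab}\gamma)(\theta l_b-k_a-\gamma).\tag{2.5}$$

*It has order $2nr$, and its exponents lie in the Newton polytope of $\Omega$.*

The proof, which includes a finite construction of $\mathcal S$, is in the Appendix.

## III. All correlation functions for even β

Throughout this section $\theta\ge2$ is an integer, $n=m$, $r=\theta m$ and $M=N-m$.

### A. Integration over $N-m$ eigenvalues

Let $\varphi^0_s$ be the product of the one-channel series with parameters $s_j$. Composing $\theta$ of Opdam's shift operators [12] gives a symmetric differential operator $G$ with

$$G\varphi_s^0=\varpi_N(-s)\varphi_s .\tag{3.1}$$

Consequently

$$G\sum_{\rm perm}\prod_jf_{s_j}(x_j)=\varpi_N(s)\varpi_N(-s)F_s,\tag{3.2}$$

and (2.2) becomes

$$R_N=c_N(\rho)e^{-t\rho^2}\Delta^{2\theta}G\prod_j\chi_t(x_j),\qquad \chi_t=\int_0^\infty dq\,q\tanh(\pi q)\,e^{-tq^2}f_{iq}.$$

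Here $e^{-t/4}\chi_t$ is the one-channel density, which decays with its derivatives faster than any power.

We need two properties of $G$. Each shift operator is $\Delta^{-1}$ times a polynomial in Cherednik operators. Near a generic point of $x_j=\pm1$, the operator $G$ therefore acts on $x_j$ only through regular functions, $\sigma\partial_j$ and $\partial_j\sigma\partial_j$. Integration by parts thus produces no boundary terms.

Next, suppose $G$ has a pole of order $\mu>0$ on $x_i=x_j$. The most singular term of the intertwining relation implied by (3.1) gives $\mu(\mu+1-2\theta)=0$. Hence $\Delta^{2\theta}G$ has polynomial coefficients.

Call the integrated variables $y_1,\dots,y_M$, and let ${\rm Res}_y$ be the coefficient of $\prod y_j^{-1}$ at infinity. For a polynomial $h$, expansion in Legendre polynomials gives

$$\int_1^\infty h\chi_t\,dy=\sum_{p=\frac12,\frac32,\dots}\frac{e^{tp^2}}{c(p)}\,{\rm Res}_y\,(h\varphi^0_{-p}).$$

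We integrate by parts, apply this formula, and integrate by parts back inside the residue. The result is the finite sum

$$R_m=\frac{c_N(\rho)}{M!}\sum_{p_1,\dots,p_M}\frac{e^{t(p^2-\rho^2)}}{\prod c(p_j)}\,{\rm Res}_y\,\Delta^{2\theta}G\Big[\varphi^0_{-p}(y)\prod_{a=1}^m\chi_t(x_a)\Big].$$

The summand is symmetric in $p$, and it vanishes if some $|p_i-p_j|<\theta$. Indeed, (3.2) vanishes when $s_i-s_j$ is an integer of modulus less than $\theta$. At a generic point of that hyperplane we may separate the exponents modulo $\mathbb Z^N$. This gives $G(\varphi^0_s+\varphi^0_{(ij)s})=0$, which extends by continuity. The summand is then also antisymmetric in $p_i,p_j$.

We may therefore order the $p_j$ so that $p_j-p_{j+1}\ge\theta$. Inserting the integrals for $\chi_t(x_a)$ and using (3.1), we find

$$R_m=\sum_p\frac{c_N(\rho)}{c_M(p)}\int d\mu_m(k)\,e^{t(p^2+k^2-\rho^2)}\prod_{j,a}(p_j\pm k_a)_\theta\sum_gc_m(gk)\,{\rm Res}_y\,\Delta^{2\theta}\varphi_{(-p,gk)}(y,x).\tag{3.3}$$

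### B. Elimination of the channel number

For generic $k$ and distinct $w_a$, define

$$\Psi(w,z)={\rm Res}_y\,{\rm Res}_{x_1=w_1}\cdots{\rm Res}_{x_m=w_m}\ \Phi(y,x;w,z)\,\Delta^{2\theta}\varphi_{(-p,k)}(y,x).$$

This is a quasi-invariant symmetric polynomial in $z$. By (2.3) and integration by parts on closed contours, it is an eigenfunction of $\mathcal L$ with eigenvalue $p^2+k^2-\rho^2$. Put

$$\mathcal JY=(-1)^m\,\partial_{z_\theta}\partial_{z_{2\theta}}\cdots\partial_{z_{m\theta}}Y\,\Big|_{z_b=w_{\lceil b/\theta\rceil}} .$$

Since $\mathcal J\Phi=\prod_a\sum_{j=1}^N(x_j-w_a)^{-1}$, the function $\mathcal J\Psi$ is the residue in (3.3) at $x=w$.

*Leading term.* The integers $\nu_j=\rho_j-p_j$ satisfy $\nu_1\le\dots\le\nu_M\le r$. The function $\Delta^{2\theta}\varphi_{(-p,k)}$ equals $\prod y_j^{\nu_j-1}$ times a series in $y_2/y_1,\dots,1/y_M$, with constant term $\Delta(x)^{2\theta}\varphi_k(x)$. Thus $\Psi=0$ unless $\nu_1\ge0$. The remaining $p$ correspond bijectively to the partitions

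$$\kappa_b=\#\{j:\nu_j\ge b\},\qquad M\ge\kappa_1\ge\dots\ge\kappa_r\ge0 .$$

A term of $\prod_{j,b}(1-z_b/y_j)$ is an $M\times r$ matrix of zeros and ones. It contributes only if, for every $i$, its first $i$ rows contain at most $\nu_1+\dots+\nu_i$ ones. Take $i=\#\{j:\nu_j<b\}$. The first $b$ columns then contain at most $\sum_j\min(\nu_j,b)=\kappa_1+\dots+\kappa_b$ ones. Equality for all $b$ forces row $j$ to consist of $\nu_j$ initial ones. Hence

$$\Psi=(-1)^{|\kappa|+r}\prod_bz_b^{\kappa_b+m}\,\tilde\varphi_k(w)+\text{terms lower in dominance order},$$

where we used $mr\equiv r \pmod 2$, and where for a function of $m$ variables

$$\tilde\varphi(w)={\rm Res}_{x_1=w_1}\cdots{\rm Res}_{x_m=w_m}\frac{\Delta(x)^{2\theta}\varphi(x)}{\prod_{a,a'}(x_a-w_{a'})^\theta}.\tag{3.4}$$

The top coefficient of the eigenvalue equation shows that $\tilde\varphi_k$ is an eigenfunction of $B_m^\theta$. By its leading exponent, it is a multiple of the Harish-Chandra series of $B_m^\theta$ with parameter $k$. The eigenvalue of $\Psi$ is therefore $E(k;l)$, with

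$$l_b=\kappa_b+(r-b+1)/\theta-\tfrac12 .\tag{3.5}$$

*Identification.* Let $J_\kappa(z)$ be the monic symmetric Jacobi polynomial, that is, the eigenfunction of $B_r^{1/\theta}$ with leading term $z^\kappa$. We claim that

$$d_{\tau_0}(k;l)\,\Psi=(-1)^{|\kappa|+r}\,\mathcal S[J_\kappa\tilde\varphi_k].\tag{3.6}$$

Both sides are quasi-invariant eigenfunctions with the same eigenvalue and the same highest term in dominance order. Multiply their difference by $\varpi_N(p,-k)$. By (3.1) it becomes $X\varphi_k^0(w)$, where $X$ is a differential operator in $w$, polynomial in $z$. We can take $X$ independent of $k$, because polynomials in the $k_a^2$ act as polynomials in Legendre operators.

Suppose $X\ne0$, and let $z^K$ be its lexicographically highest monomial. The coefficient of $z_1^{K_1}\cdots z_{r-1}^{K_{r-1}}$ still satisfies (2.4) in $z_r$. Its principal symbol therefore vanishes at $z_r=w_1,\dots,w_m$, so $K_r\ge m$.

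Thus $\kappa'=(K_b-m)$ is a partition strictly below $\kappa$. The eigenvalue equation at generic $k$ requires $l'^2=l^2$. This is impossible, since $l^2$ strictly decreases when a box of $\kappa$ is removed or moved to a lower row. This proves (3.6).

*Weight.* The blocks $\{p_j,\dots,p_j+\theta-1\}$ are disjoint subsets of $\{\frac12,\frac32,\dots,\theta N-\frac12\}$. They leave $r$ holes. The $b$-th hole from the top lies above $\kappa_b$ blocks and $r-b$ holes, so it sits at $h_b=\theta l_b+\gamma$. Therefore

$$\prod_j(p_j\pm k_a)_\theta=\frac{(\frac12\pm k_a)_{\theta N}}{\prod_b(h_b^2-k_a^2)} .\tag{3.7}$$

### C. Dependence on $N$ and thick-wire limit

Write $b_N(\kappa)=c_N(\rho)/c_M(p)$. Increasing $N$ by one at fixed $\kappa$ adds the entry $\rho_0=\theta N+\frac12$ to both $\rho$ and $p$. The occupied sites cancel in the ratio, which leaves

$$\frac{b_{N+1}}{b_N}=\prod_b\frac1{(\rho_0+h_b)(\rho_0+\theta-1-h_b)}=\prod_b\frac{\theta^{-2}}{(N+\frac12)^2-l_b^2}.$$

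Hence

$$b_N(\kappa)=\frac{b_*(\kappa)\,\theta^{-2rN}}{\prod_b\Gamma(N+\frac12\pm l_b)},\tag{3.8}$$

where $b_*(\kappa)$ is independent of $N$ and is fixed by the value at $N=\kappa_1+m$. Stirling's formula now gives

$$b_N(\kappa)\prod_a(\tfrac12\pm k_a)_{\theta N}\ \longrightarrow\ (2\pi)^{m-r}\,b_*(\kappa)\prod_a\frac{\cos\pi k_a}{\pi}.\tag{3.9}$$

The left side is bounded by $Cb_*(\kappa)$, because $|\Gamma(x+iq)|\le\Gamma(x)$ and $\Gamma(x\pm l)\ge\Gamma(x)^2$ for $|l|<x$.

Lowering one $p_j$ by one changes $\ln c_M(p)$ by $O(\ln N)$. Applying this $|\kappa|$ times at $N=\kappa_1+m$ gives $\ln b_*\le C(\kappa_1+1)\ln(\kappa_1+2)$. A monic orthogonal polynomial has norm at most that of its leading symmetric monomial, so $J_\kappa$ is $O(C^{\kappa_1})$ on complex compact sets. The Gaussian $e^{tE}$ dominates all these factors, and we may pass to the limit under the sum and the integral.

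Combining (3.3) with (3.6)–(3.9), we have proved the following.

**Theorem 1.** *Let $\beta=2\theta\ge4$ be even, $1\le m\le N$, $r=\theta m$ and $t>0$. At distinct points $w_1,\dots,w_m$,*

$$\boxed{R_m(w;t)=\sum_\kappa(-1)^{|\kappa|+r}b_N(\kappa)\int_{i\mathbb R^m}\!d\mu_m(k)\,\frac{e^{tE(k;l)}\prod_a(\frac12\pm k_a)_{\theta N}}{\prod_{a,b}\big((\theta l_b\pm\gamma)^2-k_a^2\big)}\;\mathcal J\mathcal S\big[J_\kappa(z)\tilde F_k(w)\big]}\tag{3.10}$$

*The sum runs over $N-m\ge\kappa_1\ge\dots\ge\kappa_r\ge0$, with $l$ given by (3.5). The function $\tilde F_k$ is obtained from the $m$-channel function $F_k$ by (3.4). The weight is*

$$b_N(\kappa)=\frac{c_N(\rho)}{c_{N-m}(p)},\qquad p_j=\rho_j-\#\{b:\kappa_b>N-m-j\},$$

*and its dependence on $N$ is (3.8). As $N\to\infty$ at fixed $t$, $R_m$ converges to the expression obtained from (3.10) by the replacement (3.9), summed over all partitions with at most $r$ parts.*

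By (3.2), $\tilde F_k$ is a finite differential expression in Legendre functions. The Gamma functions in (3.8) and (3.10) generalize the coefficient $a(N,m,k)$ of Ref. [3].

## IV. Application to the symplectic and orthogonal densities

### A. Three-variable form factor

In this section $\mathcal L$, $\mathcal L_0$ and $\mathcal S$ always refer to $\theta=2$, $n=1$, $r=2$. We use Efetov's variables

$$\lambda_0=w,\qquad z_{1,2}=\cosh(\omega_1+\omega_2),\ \cosh(\omega_1-\omega_2),\qquad\lambda_i=\cosh\omega_i .$$

Then $\Omega=\lambda_0^2+\lambda_1^2+\lambda_2^2-2\lambda_0\lambda_1\lambda_2-1$. The operator $\mathcal L_0$ separates, with eigenfunctions $f'_{s_0}(\lambda_0)f_{s_1}(\lambda_1)f_{s_2}(\lambda_2)$, where $s_0=k$, $s_1=l_1+l_2$ and $s_2=l_1-l_2$. We write

$$\varepsilon_i=s_i^2-\tfrac14,\qquad E=\varepsilon_0-\varepsilon_1-\varepsilon_2,\qquad \Lambda(a,b,c)=\prod_{\pm,\pm}(a\pm b\pm c),$$

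$$Q=\Lambda(s_0+\tfrac12,s_1,s_2)\,\Lambda(s_0-\tfrac12,s_1,s_2).$$

Each term of $\mathcal S$ is a product of three one-variable factors, $\lambda_i^d$ or $\lambda_i^{d-1}\delta_i$ with $\delta_i=\sigma(\lambda_i)\partial_i$, followed by a polynomial in the $\xi_i^2$. We call $d$ the degree of the factor. By uniqueness, $\mathcal S$ commutes with $(w,z)\to(-w,-z)$. Together with the Newton polytope, this leaves only the degrees

$$(0,0,0),\quad(2,0,0),\quad(0,2,0),\quad(0,0,2),\quad(1,1,1).\tag{4.1}$$

By (2.4), the values of $\mathcal S$ are constant along the line $z_1=z_2=w$, which is $\lambda_0=\lambda_1$, $\lambda_2=1$. Since $\mathcal S$ is a differential operator, they vanish there. On the separated eigenfunctions, (4.1) then forces

$$\mathcal S|_{\lambda_2=1}=(\lambda_0-\lambda_1)(\alpha_0\lambda_0+\alpha_1\lambda_1+\eta_0\delta_0+\eta_1\delta_1),$$

with coefficients polynomial in the $s_i^2$. The limits $\lambda_0\to\infty$ and $\lambda_1\to\infty$ are given by (2.5):

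$$\alpha_0+\eta_0(s_0-\tfrac32)=\Lambda(s_0+\tfrac12,s_1,s_2),\qquad \alpha_1+\eta_1(s_1-\tfrac12)=-\Lambda(s_0,s_1-\tfrac12,s_2).$$

Separating even and odd parts yields $\eta_0=2E$, $\eta_1=-2(\varepsilon_0-\varepsilon_1+\varepsilon_2)$ and $\alpha_0+\alpha_1=2\eta_0$. With Legendre's equation we obtain

$$\partial_{\lambda_0}\mathcal S[f'_{s_0}f_{s_1}f_{s_2}]\,\big|_{\lambda_0=\lambda_1=x,\ \lambda_2=1}=2QK(x),\tag{4.2}$$

where

$$\boxed{K(x)=\frac{\varepsilon_0E\,f_{s_0}(x)f_{s_1}(x)-(\varepsilon_0-\varepsilon_1+\varepsilon_2)(x^2-1)f'_{s_0}(x)f'_{s_1}(x)}{Q}}\tag{4.3}$$

### B. Symplectic density

For $m=1$ we have $\tilde F_k=f_k'$, and $\mathcal J=\frac12\partial_{\lambda_0}$ on quasi-invariant functions. The polynomial $J_\kappa$ is a multiple of the symmetrized product $f_{s_1}(\lambda_1)f_{s_2}(\lambda_2)$, with degrees $j_i=s_i-\frac12$ of equal parity. It remains to find the coefficient of this product in $(-1)^{|\kappa|}b_NJ_\kappa$.

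The dual Cauchy identity for Jacobi polynomials [14] states that

$$\prod_{j\le M,\,b}(y_j-z_b)=\sum_\kappa(-1)^{|\kappa|}J_\kappa(z)\,F_p(y)/c_M(p).$$

Set all $y_j=1$, with $M=N-1$. The ratio of the constants $c_N(\rho)$ for $N$ and for $M$ channels is $[4^M(2M)!(2M+1)!]^{-1}$, so

$$\sum_\kappa(-1)^{|\kappa|}b_NJ_\kappa=\frac{(\lambda_1-\lambda_2)^{2M}}{4^M(2M)!\,(2M+1)!}.$$

For $j_1+j_2=2M$, the coefficient of $f_{s_1}f_{s_2}$ in the numerator is $(-1)^{j_1}\binom{2M}{j_1}/(c(s_1)c(s_2))$. This fixes the constant in (3.8). The required coefficient for every $N$ is

$$\frac{(-1)^{j_1}\pi\,16^{1-N}s_1s_2}{\Gamma(N+\frac12\pm\frac{s_1}2\pm\frac{s_2}2)}.$$

Substitution in (3.10) gives the density.

**Theorem 2.** *For $\beta=4$, $N\ge1$ and $t>0$,*

$$\boxed{R_1(x;t)=\frac8\pi\sum_{\substack{s_1,s_2=\frac12,\frac32,\dots\\ s_1-s_2\ {\rm even}}}(-1)^{s_1-\frac12}s_1s_2\int_0^\infty dq\;q\sinh(\pi q)\,A_4\,e^{tE}K(x)}\tag{4.4}$$

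*where $s_0=iq$ and*

$$A_4=\frac{2\pi\,\Gamma(2N+\frac12\pm s_0)}{16^N\,\Gamma(N+\frac12\pm\frac{s_1}2\pm\frac{s_2}2)} .$$

*Only $s_1+s_2<2N$ contributes. The limit $N\to\infty$ at fixed $t$ is obtained by putting $A_4=1$.*

As a check, (4.4) reduces to the one-channel density for $N=1$. For $N=2$ it gives $\int R_1\,dx=2$ and $\int xR_1\,dx=2e^{6t}$, as (2.1) requires.

### C. Orthogonal density

The operator $G$ is not available for $\beta=1$. However, the operator (2.3) for $\theta=\frac12$, $n=2$ is $-\frac12\mathcal L$, with the roles of $w$ and $z$ exchanged. We change the sign of the variables and write $z$ for $\lambda_0$. The average

$$Z=\Big\langle\prod_j\frac{x_j+z}{(x_j^2+2x_j\lambda_1\lambda_2+\lambda_1^2+\lambda_2^2-1)^{1/2}}\Big\rangle,\qquad\lambda_1,\lambda_2\ge1,$$

is then a quasi-invariant polynomial in $z$, and

$$\partial_tZ=-\tfrac12\mathcal LZ,\qquad Z|_{t=0}=\Big(\frac{1+z}{\lambda_1+\lambda_2}\Big)^N .$$

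We take $N\ge2$, since the final formula is immediate for $N=1$.

Let $\mathcal C_a$ consist of the smooth even functions of $\omega_1,\omega_2$ whose derivatives of all orders are $O((\lambda_1\lambda_2)^{-1/2}(\lambda_1+\lambda_2)^{-a'})$ for every $a'<a$. For $a>0$, the Mehler–Fock transform $\hat h=\iint hf_{s_1}f_{s_2}\,d\lambda_1d\lambda_2$ maps $\mathcal C_a$ bijectively onto the even functions which are holomorphic in

$$|{\rm Re}\,s_1|+|{\rm Re}\,s_2|<a$$

and decrease rapidly in smaller tubes. This is the Schwartz-space theorem of Ref. [15], applied in each variable. The inversion measure is $q_i\tanh(\pi q_i)\,dq_i$, with $s_i=iq_i$ and $q_i>0$.

*The adjoint operator.* The operators $\mathcal L_0$ and $\mathcal L$ are formally symmetric for the weights $\sigma(z)$ and $\sigma(z)\Omega^{-2}$. The corresponding adjoint $\mathcal S^\dagger$ satisfies $\mathcal S^\dagger\mathcal L=\mathcal L_0\mathcal S^\dagger$. For $z\to\infty$ it behaves as $\Lambda(\xi_0-\frac12,\xi_1,\xi_2)z^{-2}$. The product $\mathcal S^\dagger\mathcal S$ commutes with $\mathcal L_0$, so its leading term determines it:

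$$\mathcal S^\dagger\mathcal S=Q(\xi).$$

If $Y$ is quasi-invariant, $\mathcal S^\dagger Y$ has no pole on $\Omega=0$. Indeed, these images form an $\mathcal L_0$-stable space with bounded pole order, whereas $\mathcal L_0$ raises any positive pole order by two. Hence, for quasi-invariant polynomials in $z$, the image is a polynomial, and

$$Y=z^iY_i+\dots\quad\Longrightarrow\quad\mathcal S^\dagger Y=z^{i-2}\Lambda(i-1,\xi_1,\xi_2)Y_i+\dots\tag{4.5}$$

*The decoupled solution.* The function $V=\mathcal S^\dagger Z$ obeys $\partial_tV=-\frac12\mathcal L_0V$. As $\mathcal S^\dagger$ has order four, it contains $\xi_0^2$ at most twice, and lowers the order of a zero at $z=-1$ by at most two. With (4.5), this gives

$$V|_{t=0}=(1+z)^{N-2}\,\Lambda(N-1,\xi_1,\xi_2)\,(\lambda_1+\lambda_2)^{-N}.$$

The coefficients of $Z$ are $O((\lambda_1+\lambda_2)^{-N})$ with all derivatives, so they lie in $\mathcal C_1$. So do those of $V$, as one sees by taking $z\in[-1,0]$, where $\Omega$ is comparable to $(\lambda_1+\lambda_2)^2$.

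Expand $V=\sum_{j=1}^{N-1}P_j'(z)V_j$ and put $s_0=j+\frac12$. We have

$$(1+z)^{N-2}=2^N\Gamma(N)\Gamma(N-1)\sum_j\frac{s_0P_j'(z)}{\Gamma(N+\frac12\pm s_0)},$$

$$\iint\frac{f_{s_1}f_{s_2}\,d\lambda_1d\lambda_2}{(\lambda_1+\lambda_2)^N}=\frac{2^{N-3}\,\Gamma\big(\frac{N-1\pm s_1\pm s_2}2\big)}{\pi\,\Gamma(N)\Gamma(N-1)} .$$

The second formula follows from the Laplace transform $\sqrt{2/\pi u}\,K_s(u)$ of $f_s$ and the Mellin transform of a product of two Bessel functions $K_s$. Thus

$$\hat V_j=4s_0\,A_1\,e^{-tE/2},\qquad A_1(s_0,s_1,s_2)=\frac{4^N\,\Gamma\big(\frac{N+1\pm s_1\pm s_2}2\big)}{2\pi\,\Gamma(N+\frac12\pm s_0)} .\tag{4.6}$$

Define $\hat U_j=\hat V_j/Q$. The polynomial $Q$ vanishes only where $s_1+s_2$ or $s_1-s_2$ belongs to $\{\pm j,\pm(j+1)\}$, so $U_j\in\mathcal C_j$. The remainder

$$Y=Z-\sum_j\mathcal S[P_j'U_j]$$

is quasi-invariant, and $\mathcal S^\dagger Y=0$.

*The remainder is linear in $z$.* By (4.1), the coefficients of $\mathcal S[P_j'U_j]$ lie in $\mathcal C_{j-2}$ for $j\ge2$. For $j=1$ the coefficient of $z^2$ lies in $\mathcal C_1$. If $Y$ had degree $i\ge2$, its top coefficient would thus lie in $\mathcal C_0$ and be annihilated by $\Lambda(i-1,\xi_1,\xi_2)$. This symmetric operator maps $\mathcal C_1$ onto itself, and $\mathcal C_1$ pairs with $\mathcal C_0$, so the coefficient would vanish. Hence

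$$Y=Y_0+zY_1,\qquad(\xi_1^2-\xi_2^2)^2Y_1=0,$$

where the second equation is (4.5). By Plancherel's theorem it has no nonzero square integrable solution.

*Calculation of $Y_1$.* We take the component of $Y$ along $P_2'=3z$ and work modulo $L^2$. The contributions of $Z$ and of $j\ge3$ lie in $\mathcal C_1\subset L^2$. For the other two, note that a factor of degree $d$ sends $f_s$ to a combination of $f_{s+d},f_{s+d-2},\dots,f_{s-d}$. The coefficient of $f_{s+d}$ is the leading coefficient times $c(s)/c(s+d)$, and $c(s)/c(s+1)=(s+\frac12)/2s$.

For $j=2$, parity leaves only the shifts of $s_1$ or $s_2$ by two to consider. In the term with $f_{s_1+2}$, move the contour to ${\rm Re}\,s_1=-2$. The product $s_1\tan(\pi s_1)\,c(s_1)/c(s_1+2)$ is regular in this strip and vanishes at $s_1=-2$. The poles of $1/Q$ at $s_1\pm s_2=-2$ are cancelled by the leading coefficient $\Lambda(\frac52,s_1-\frac12,s_2)$. This contribution is therefore in $L^2$, and so are the symmetric ones.

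For $j=1$ only the degree $(1,1,1)$ contributes. Put $s_\pm=s_1\pm s_2$. Then (2.5) gives the leading coefficient $-2(2-s_+)(1+s_+)(4-s_-^2)$, and $Q=(1-s_+^2)(4-s_+^2)(1-s_-^2)(4-s_-^2)$. The four shifts combine into one integral over the plane:

$$Y_1\equiv3\iint_{\mathbb R^2}dq_1dq_2\,\frac{\prod_{i=1,2}(s_i+\frac12)\tan(\pi s_i)\,f_{s_i+1}(\lambda_i)}{(1-s_+)(2+s_+)(1-s_-^2)}\;A_1e^{-tE/2}\Big|_{s_0=3/2}.$$

Move both contours together to ${\rm Re}\,s_i=-1$. The only singularity met is that of $1/(2+s_+)$, which becomes

$$\pi\delta(q_1+q_2)-i\,{\rm P.V.}\,(q_1+q_2)^{-1}.$$

Symmetrized under $q\to-q$, the principal value term has a smooth, rapidly decreasing weight which vanishes on the axes. It is therefore in $L^2$. In the delta term we use $A_1(\frac32,-1+iq,-1-iq)=A_1(\frac12,iq,iq)$. This term is itself annihilated by $\xi_1^2-\xi_2^2$, so the $L^2$ part must vanish, and

$$Y_1=\frac\pi2\int_0^\infty dq\,\tanh^2(\pi q)\,A_1(\tfrac12,iq,iq)\,e^{-t(q^2+1/4)}f_{iq}(\lambda_1)f_{iq}(\lambda_2).\tag{4.7}$$

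*Inversion.* At $z=\lambda_1=\lambda$ and $\lambda_2=1$,

$$\partial_zZ=\int_1^\infty\frac{R_1(x)\,dx}{x+\lambda}.$$

The left side is given by (4.2), (4.6) and (4.7). Mehler's formula

$$f_{iq}(\lambda)=\frac{\cosh\pi q}\pi\int_1^\infty\frac{f_{iq}(x)\,dx}{x+\lambda}$$

gives the jump of each term across $\lambda<-1$. The Legendre functions grow at most exponentially in $q$ up to the cut, so the jump may be taken under the Gaussian integrals.

**Theorem 3.** *For $\beta=1$, $N\ge1$ and $t>0$,*

$$\boxed{\begin{aligned}R_1(x;t)={}&\frac12\int_0^\infty dq\,\tanh(\pi q)\sinh(\pi q)\,A_1(\tfrac12,iq,iq)\,e^{-t(q^2+1/4)}f_{iq}(x)\\&+\frac8\pi\sum_{s_0=\frac32}^{N-\frac12}(-1)^{s_0-\frac12}s_0\int_0^\infty\!\!\int_0^\infty dq_1dq_2\;q_1\sinh(\pi q_1)\,q_2\tanh(\pi q_2)\,A_1e^{-tE/2}K(x)\end{aligned}}\tag{4.8}$$

*where $s_1=iq_1$, $s_2=iq_2$, and $A_1$ is given by (4.6). The limit $N\to\infty$ at fixed $t$ is obtained by putting $A_1=1$ and extending the sum to infinity.*

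The last statement follows by dominated convergence, since $A_1$ is bounded and tends to $1$ by the estimates of Section III C. For $N=1$ the sum is empty and $A_1(\frac12,iq,iq)=2q/\sinh\pi q$, which gives the one-channel density.

## V. Summary

For even $\beta\ge4$, the interaction between the fermions does not prevent an exact calculation of the correlation functions. Equation (3.10) keeps two features of the unitary solution: the number of integrations is $m$, and the channel number enters only through Gamma functions. The determinant is replaced by the operator $\mathcal S$, which we have constructed for all $m$ and evaluated explicitly for the density. We do not claim a Pfaffian structure.

The symplectic and orthogonal densities are built from the same function (4.3), with the discrete and continuous parameters exchanged. Their quantum numbers are those of the $\sigma$-model [7,8]. The parity rule of Brouwer and Frahm appears automatically in (4.4), and the first term of (4.8) corresponds to Zirnbauer's subsidiary series. The orthogonal correlations of order $m\ge2$ remain open. They would require control of the kernel of $\mathcal S^\dagger$ in $3m$ variables.

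## Appendix: Construction of the decoupling operator

*$\mathcal L$ preserves quasi-invariance.* Work near a generic point of $w=z$, for one pair $w=\cosh u$, $z=\cosh v$. The other variables contribute two kinds of terms to $\mathcal L$. One is a vector field $h(w)\partial_w+h(z)\partial_z$. The other consists of derivatives in those variables with quasi-invariant coefficients. Both preserve (2.4).

With $\zeta=u-v$ and $\eta=v-\theta u$, condition (2.4) says that there is no term linear in $\zeta$. The rest of $\mathcal L$ is

$$(1-\theta)\big[\partial_\zeta^2-\coth\tfrac\zeta2\,\partial_\zeta-\theta\partial_\eta^2\big]+h_u\partial_u+h_v\partial_v,$$

$$h_u=(2\theta-1)\coth u-\coth\tfrac{u+v}2,\qquad h_v=(\theta-2)\coth v+\theta\coth\tfrac{u+v}2 .$$

The bracket is even in $\zeta$ and produces no linear term from $\zeta^3$. On $u=v$ one has $h_u=h_v$ and $(\partial_u+\theta\partial_v)(h_v-\theta h_u)=0$, so the vector field also preserves (2.4).

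*Two properties of admissible operators.* The coupling in (2.3) equals

$$-\sum_{a,b}\Big[\coth\tfrac{u_a-v_b}2\,(\partial_{u_a}+\theta\partial_{v_b})+\coth\tfrac{u_a+v_b}2\,(\partial_{u_a}-\theta\partial_{v_b})\Big].$$

On invariant functions a derivative is a Cherednik operator plus a constant, and (2.4) cancels the poles. Hence $\mathcal LX$ is admissible whenever $X$ is.

Also by (2.4), the principal symbol of an admissible $X$ vanishes on the walls $u_a=\pm v_b$, so it is divisible by $\Omega$. The exponents of the quotient are symmetric under $\nu\to-\nu$. A nonzero admissible operator therefore grows at least as fast as $\Omega$ in every generic direction.

*An intertwining operator.* In a region $\tau$, the operator $\mathcal L$ multiplies $\Omega_\tau e^{(s-\varrho)\cdot(u,v)}$ by $k^2-\theta l^2$ plus a constant, up to lower exponentials. In $\tau_0$ this factor is $E(s)$.

Fix a generic direction in $\tau_0$, and let $\psi_s$ be the Harish-Chandra series of $\mathcal L_0$. In $\Omega^3\psi_s$, only finitely many terms $\Omega_{\tau_0}e^{(s+\nu-\varrho)\cdot(u,v)}$ have $\nu$ positive in that direction. Choose a finite $W$-invariant set $\mathcal V\not\ni0$ containing these $\nu$, and define

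$$\tilde{\mathcal S}\psi_s=\prod_{\nu\in\mathcal V}\big(\mathcal L-E(s+\nu)\big)\,\Omega^3\psi_s .\tag{A1}$$

As a polynomial in $\mathcal L$, the product has coefficients which are invariant polynomials in $s$. So (A1) defines an admissible operator.

The factors of (A1) remove the growing terms one after the other. The admissible operator $\mathcal L\tilde{\mathcal S}-\tilde{\mathcal S}\mathcal L_0$ then grows more slowly than $\Omega$, so it vanishes.

Moreover $\tilde{\mathcal S}\ne0$. Indeed, $\Omega^{-1}\mathcal L\Omega-\mathcal L_0$ has order zero. The constant Fourier coefficient of the symbol of $\Omega^{-1}\tilde{\mathcal S}$ in degree $|\mathcal V|$ is therefore a product of nonzero linear forms times the constant term of $\Omega^2$, which is positive.

*Leading terms.* In any region, the intertwining relation forces the leading term of $\tilde{\mathcal S}$ to be $\Omega_\tau S_\tau(\xi)$ for some polynomial $S_\tau$. The exponents of $\tilde{\mathcal S}$ thus lie in the Newton polytope of $\Omega$.

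Let $\tau$ and $\tau'$ differ only by $\tau_{ab}=1=-\tau'_{ab}$, and go to infinity with $v_b-u_a$ fixed. The corresponding edge of the polytope has no interior lattice point. So $\tilde{\mathcal S}\psi_s$ behaves as $S_\tau z_b-S_{\tau'}w_a$ times a monomial. The exponents $U,V$ of $w_a,z_b$ in this monomial satisfy $U+\theta V=k_a+\theta l_b-(\theta+1)/2$. Condition (2.4) gives

$$(\theta l_b+k_a+\gamma)S_\tau=(\theta l_b+k_a-\gamma)S_{\tau'} .$$

Hence $S_\tau=I\,d_\tau$, with a single rational function $I$.

Both $S_{\tau_0}$ and $d_{\tau_0}=\prod((\theta l_b-\gamma)^2-k_a^2)$ are invariant under permutations of $l$ and signed permutations of $k$. In the opposite region the roles of $k$ and $l$ are reversed. So $I$ is $W$-invariant. Its denominator divides $d_{\tau_0}$, and since $\gamma\ne0$, no factor of $d_{\tau_0}$ remains a factor under $l\to-l$. Thus $I$ is a polynomial.

*Division by $I$.* Reduce each $\tilde{\mathcal S}_\nu$ modulo $I$ to a representative of least degree. Suppose the resulting operator is nonzero. Let $X$ be its principal symbol and $\bar I$ the top-degree part of $I$. By minimality, $\bar I$ does not divide $X$. The coefficients of $X$ at the vertices of the polytope vanish.

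Condition (2.4), reduced modulo $I$, shows that $\bar I$ divides $(k_a+\theta l_b)X$ on the wall $u_a=v_b$. Likewise it divides $(k_a-\theta l_b)X$ on $u_a=-v_b$. Fix a prime power dividing $\bar I$. It is coprime to all but at most one of these linear forms. Modulo this prime power, $X$ therefore vanishes on all walls except possibly one, say $\zeta=0$, where $\zeta$ is one of $u_a-v_b$, $u_a+v_b$.

The Newton polytope then leaves only

$$X\equiv\frac{\Omega}{\sinh(\zeta/2)}\big(Ce^{\zeta/2}+C'e^{-\zeta/2}\big).$$

The vanishing vertex coefficients give $C\equiv C'\equiv0$. This holds for every prime power in $\bar I$, so $\bar I$ divides $X$, a contradiction.

Thus $\tilde{\mathcal S}=\mathcal S\,I(\xi)$, where $\mathcal S$ is admissible, intertwines $\mathcal L_0$ with $\mathcal L$, and has the leading terms (2.5). Its principal symbol is divisible by $\Omega$ and supported in the polytope of $\Omega$. It must therefore be $\Omega\prod_{a,b}(\theta^2l_b^2-k_a^2)$, and the order is $2nr$. Finally, for generic $s$ the eigenfunction $\mathcal S\psi_s$ is determined by its leading term, which gives uniqueness. ∎
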